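# Sampling for Data Freshness under Hard Rate Limits: Optimal Thresholds and Heavy-Tailed Service Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Cyr determined how to sample a source so as to minimize a non-decreasing function of the age of information, when service times are i.i.d. and the long-run expected sampling rate is bounded. We extend their continuous-time theorem to hard limits on the packets entering service, which must hold in every time interval and on every sample path. For any traffic envelope of bounded burstiness, a deterministic threshold policy is optimal among all causal policies. Its threshold is monotone in the state of the limiter.

We then compare a sliding window of $N$ packets with an average constraint of the same rate. Suppose that the average constraint binds strictly, the service time $Y$ can exceed the corresponding threshold, and the expected penalty has a positive derivative at that threshold. For large $N$, the extra penalty is within constant factors of the root of
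$$\delta=\mathbb E\min\{Y,\;Y^2/(N\sqrt\delta)\}.$$
The only integrability conditions are a finite mean and finite expected penalties. The extra penalty has order $N^{-2(\nu-1)/(\nu+1)}$ for tail index $\nu\in(1,2)$, and order $N^{-2/3}$ if and only if the variance is finite. In the latter case we find the exact constant, provided $Y$ has no atom at the threshold.

## I. Introduction

A monitor can act only on the samples that have reached it. The *age of information* $\Delta_t$ is the time since the newest of these samples was taken [2], and its effect on an application is commonly described by a non-decreasing penalty $p(\Delta_t)$. Sun and Cyr [1] minimized the average penalty over a channel with i.i.d. service times, subject to a bound on the average sampling rate. Their optimal sampler waits until the channel is idle and the age has reached a threshold.

An average bound says nothing about any particular interval. Duty-cycle rules, traffic policers and request quotas are stricter: they may allow, for example, at most $N$ packets in any hour. Such a limit has memory. A long service time leaves a gap in the transmission record, and packets sent to make up for the gap restrict the sampler one window later, and again in the windows after that. The problem therefore no longer splits into one optimization per sample, as it does in [1].

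This paper makes three contributions.

* We solve the continuous-time problem of [1] with an additional traffic envelope of bounded burstiness (Theorem 1). This covers every finite combination of sliding windows and token buckets. The zero envelope gives back the threshold rule of [1], with no regenerative assumption on competing policies and no randomization.
* Under a regularity condition at the threshold (Assumption 1), we determine the order of the loss caused by a sliding window, whatever the tail of the service time (Theorem 2). For power tails of index below three, enforcing the window through a token bucket gives a strictly worse order (Corollary 1).
* If, in addition, the service time has finite variance and no atom at the threshold, we determine the leading constant (Theorem 3). The moment condition cannot be weakened.

Section II reviews earlier work and Section III gives the model. The results are stated in Section IV and proved in Section V and the appendices. Section VI evaluates them in examples.

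## II. Related Work

Deliberate waiting was shown to reduce the age in [3], [4]. The theorem of [1] has since been extended to unreliable channels with two-way delay [5], non-monotonic penalties [6], unknown delay statistics [7], and preemption [8]. Separate budgets for sampling and transmission are studied in [9]. Where these papers constrain a rate or a cost, they constrain its long-run average.

The closest results with pathwise constraints concern tokens and batteries. Delfani and Pappas [10] replace an average constraint by randomly arriving tokens in a slotted system. They prove a threshold structure and observe numerically that the loss vanishes as the token store grows. Thresholds that depend on the battery level are optimal for Poisson energy arrivals and instantaneous delivery [11], [12]. Srivastava and Koksal [13] bound the utility lost to a large finite battery. In these models each resource is described by one counter, whereas a window limiter must remember up to $N$ transmission times. Exact window constraints have also been considered for bandits [14], where the question is the regret of learning.

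Several of our tools are classical. Traffic envelopes are due to Cruz [15]. Theorem 1 combines the Lagrangian formulation of [1] with vanishing discounts and the lattice argument of Topkis [16]. Theorem 2 uses inverse-distance drifts of Lamperti's type [17], and a Fourier representation of moments as in [18]. Theorem 3 uses the Boué–Dupuis formula [19], [20] and non-colliding Brownian motions [21]. The entropy cost of packing non-crossing lines is familiar in statistical physics [22].

## III. Model, Metrics, and Formulation

### A. System Model

Sample $i$ is taken at time $S_i$, with $S_0=0$, and is sent through a non-preemptive server. The service times $Y_i$ are i.i.d. copies of $Y\ge0$, with $0<\mathbb E Y<\infty$. Deliveries are acknowledged instantly.

Our rate limits count a packet when it *enters service*. A queued sample can then be replaced by one taken when its service starts, which lowers the age and leaves the count unchanged. We therefore assume
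$$X_i:=S_{i+1}-S_i\ge Y_i .$$
The delivery times are $D_i=S_i+Y_i$, and $\Delta_t=t-S_i$ for $D_i\le t<D_{i+1}$.

A policy $S$ is *causal* if each $X_i$ is an integrable function of $Y_0,\dots,Y_i$ and an independent random seed. Let $\mathcal F_i$ be generated by the seed and $Y_0,\dots,Y_{i-1}$. We write $\vee$ and $\wedge$ for maximum and minimum, $x^+=x\vee0$, and $x^-=(-x)^+$.

### B. Age Penalty

Let $p:[0,\infty)\to\mathbb R$ be non-decreasing. After adding a constant, we may take $p\ge0$. Define
$$v(x)=\int_0^xp(t)\,dt,\qquad g(x)=\mathbb E\,p(x+Y),\qquad \varphi(x)=\int_0^xg(t)\,dt. \tag{1}$$
The function $\varphi$ is convex. Throughout the paper we assume
$$g(x)<\infty\ \text{ for all }x,\qquad \mathbb E\,v(Y_0+Y_1)<\infty. \tag{2}$$
The penalty accumulated on $[D_i,D_{i+1})$ is $v(X_i+Y_{i+1})-v(Y_i)$, whose mean is $\mathbb E\varphi(X_i)$. The average penalty is
$$\bar p(S)=\limsup_{n\to\infty}\frac{\mathbb E\int_{D_0}^{D_n}p(\Delta_t)\,dt}{\mathbb E[D_n-D_0]}=\limsup_{n\to\infty}\frac{\sum_{i<n}\mathbb E\varphi(X_i)}{\mathbb E S_n}. \tag{3}$$
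On the regenerative policies considered in [1], this criterion agrees with the time average used there [1, Sec. III-C].

### C. Formulation of the Sampling Problem

We minimize (3) over causal policies subject to
$$\liminf_{n\to\infty}\mathbb E S_n/n\ge 1/f_{\max}, \tag{4}$$
$$S_{i+k}-S_i\ge a_k\quad\text{almost surely, for all } i\ge0,\ k\ge1. \tag{5}$$
Here $f_{\max}\in(0,\infty]$, and $a=(a_k)$ is a non-negative *envelope*. It has *bounded burstiness* if $|a_k-k\theta|\le b$ for all $k$, for some finite $\theta,b\ge0$.

A token bucket has $a_k=(k\theta-b)^+$. A limit of $N$ packets per window of length $N\tau$ has $a_k=N\tau\lfloor k/N\rfloor$. Finite maxima of these envelopes also have bounded burstiness. The problem of [1] is the case $a=0$.

The state of the limiter at time $S_i$ is the sequence
$$z_i(k)=\max_{0\le j\le i}\,(S_j+a_{i+k-j})-S_i,\qquad k\ge1 .$$
Thus $z_0=a$, constraint (5) reads $X_i\ge z_i(1)$, and $z_{i+1}=\Psi(z_i,X_i)$, where
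$$\Psi(z,x)(k)=(z(k+1)-x)\vee a_k .$$
Let $\mathcal Z_0$ be the set of states reachable from $a$ by finitely many steps with $x\ge z(1)$. Inequalities between states are coordinatewise.

## IV. Main Results: Optimal Sampling under Hard Limits

### A. Sampling under a Traffic Envelope

**Theorem 1 (Optimal Policy).** *If (2) holds and $a$ has bounded burstiness, then there is a bounded function $w$ on $\mathcal Z_0$ such that*
$$S_{i+1}=\inf\{t\ge D_i:\ t-S_i\ge w(z_i)\} \tag{6}$$
*minimizes (3) subject to (4)–(5). For every $t\ge0$,*
$$z\le z'+t\quad\Longrightarrow\quad w(z)\le w(z')+t. \tag{7}$$
*Under (6), the limit $m=\lim_n\mathbb E S_n/n$ exists. Further, there are numbers $\beta,\lambda$ and a bounded function $W$ such that $w(z)$ minimizes*
$$Q(z,x)=\varphi(x)-\beta x+W(\Psi(z,x))$$
*over $x\ge z(1)\vee\operatorname{ess\,inf}Y$, and*
$$\lambda+W(z)=\mathbb E\,Q(z,Y\vee w(z)),\qquad \max\{\lambda,\ 1/f_{\max}-m\}=0. \tag{8}$$
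*The optimal value is $\beta+\lambda/m$.*

The threshold is fixed when sample $i$ is sent, before $Y_i$ is known. By (7), a tighter limiter state never lowers the threshold, and raises it by no more than the tightening.

If $a=0$, there is a single state, and the constant $w$ minimizes $\varphi(x)-\beta x$. The sampler then waits until the expected penalty $g$ reaches $\beta$, which is the rule of [1, Theorems 1–2]. If $f_{\max}=\infty$, then $\lambda=0$. Hence the identity in [1] between $\beta$ and the optimal value holds under every envelope of bounded burstiness.

### B. The Loss Caused by a Sliding Window

Let $\tau=1/f_{\max}>\mathbb E Y$, and consider the limit
$$S_{i+N}-S_i\ge N\tau\quad\text{for all }i, \tag{9}$$
which implies (4). Let $w_0$ solve $\mathbb E[Y\vee w_0]=\tau$, and put
$$\bar p_0=\frac{\mathbb E\varphi(Y\vee w_0)}{\tau},\qquad \beta_0=g(w_0),\qquad \alpha=\beta_0-\bar p_0,\qquad q=\Pr[Y<w_0]>0 .$$

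**Assumption 1.** $\alpha>0$, $\Pr[Y>w_0]>0$, and $g$ is differentiable at $w_0$ with $\kappa=g'(w_0)>0$.

Under this assumption $\bar p_0$ is the optimal value under (4) alone, and $\alpha$ is the Lagrange multiplier of [1]. Thus $\alpha>0$ says that (4) binds strictly. The second condition excludes the trivial case in which the policy of [1] is periodic. Define the *loss*
$$\mathcal L_N=\min\{\bar p(S): S\text{ is causal and satisfies (9)}\}-\bar p_0 .$$
Let $\delta_N$ be the positive root of
$$\delta=\mathbb E\min\Big\{Y,\ \frac{Y^2}{N\sqrt\delta}\Big\}. \tag{10}$$
It exists and is unique because the right side is positive, continuous and non-increasing in $\delta$.

**Theorem 2 (Order of the Loss).** *If (2) and Assumption 1 hold, then there are constants $0<c<C<\infty$, depending on $p$, $\tau$ and the law of $Y$, such that for all large $N$*
$$c\,\delta_N\le\mathcal L_N\le C\,\delta_N .$$

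Equation (10) has the following informal reading. The sampler can write off a service time $y$, at a cost proportional to $y$. Alternatively, it can recover the lost time by shortening $y/\sqrt\delta$ intervals by $\sqrt\delta$ each, at a cost of $\delta$ per interval. This disturbance recurs in later windows until a slack of $N\delta$ per window has absorbed it, which takes $y/(N\delta)$ windows. The total is $y^2/(N\sqrt\delta)$.

**Corollary 1 (Power Tails).** *In Theorem 2, suppose that $\Pr[Y>x]\asymp x^{-\nu}$ as $x\to\infty$, where $\nu>1$.*

*(a) The loss satisfies*
$$\mathcal L_N\asymp\begin{cases}N^{-2(\nu-1)/(\nu+1)},&1<\nu<2,\\ (\log N/N)^{2/3},&\nu=2,\\ N^{-2/3},&\nu>2.\end{cases}$$

*(b) Suppose (9) is enforced by a token bucket $a_k=(k\theta-b)^+$ with $N\theta-b\ge N\tau$. For every such bucket, every policy obeying it has $\bar p(S)-\bar p_0\ge cN^{-(\nu-1)/\nu}$. For $\nu<3$ this is of larger order than $\mathcal L_N$.*

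### C. The Exact Constant

**Theorem 3 (Finite Variance).** *Suppose that (2) and Assumption 1 hold and that $\Pr[Y=w_0]=0$. Let $\sigma^2=\operatorname{Var}(Y\vee w_0)\in(0,\infty]$. Then*
$$\lim_{N\to\infty}N^{2/3}\mathcal L_N=\frac1{2\tau}\Big(\frac{9\pi^2\alpha^2\kappa\,\sigma^4}{q}\Big)^{1/3}. \tag{11}$$
*In particular, the limit is finite if and only if $\mathbb E Y^2<\infty$.*

For the ordinary age $p(t)=t$, condition (2) is exactly $\mathbb E Y^2<\infty$. Theorem 3 then needs no moment beyond the one that makes the average age finite.

## V. Proofs of the Main Results

Constants $c,C>0$ may change from line to line and do not depend on $N$. Auxiliary symbols introduced within a proof are local to it.

### A. Proof of Theorem 1

Set $z(0)=0$, and let $\mathcal Z$ be the set of sequences $z\ge a$ with
$$z(j+k)-z(j)\le k\theta+2b\qquad(j\ge0,\ k\ge1).$$
This set is convex, contains $a$, and is preserved by $\Psi(\cdot,x)$ when $x\ge z(1)$. Every $z\in\mathcal Z$ satisfies $a\le z\le a+3b$. With $x_*=\theta+3b$, we have $z(1)\le x_*$, and $\Psi(z,x)=a$ for $x\ge x_*$.

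Let $\varphi_0(x)=x-1+e^{-x}$. Choose $x_0>\max\{x_*,1/f_{\max},\mathbb EY\}$ so large that
$$\mathbb E[\varphi(Y\vee x_0)-g(x_0)(Y\vee x_0)]\le0, \tag{12}$$
and that the same holds with $(\varphi_0,\varphi_0')$ in place of $(\varphi,g)$. To see that this is possible, write the left side as
$$-\int_0^{x_0}(g(x_0)-g(t))\,dt+\mathbb E\int_{x_0}^{Y\vee x_0}(g(t)-g(x_0))\,dt .$$
The second term tends to zero by (2). The first is non-increasing in $x_0$ and eventually negative, unless $g$ is constant on $(0,\infty)$, in which case both terms vanish.

*Step 1: a discounted problem.* Fix $\epsilon\in(0,1)$ and $\beta\in[-1,\beta_\epsilon]$, where $\beta_\epsilon=g(x_0)+\epsilon\varphi_0'(x_0)$. The function
$$f(x)=\varphi(x)+\epsilon\varphi_0(x)-\beta x$$
is strictly convex and increases on $[x_0,\infty)$. It has a Lipschitz constant $C$ on $[0,x_*+3b]$ that is uniform in $\epsilon$ and $\beta$. Consider the contraction
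$$(\mathcal TV)(z)=\mathbb E\min_{x\ge Y\vee z(1)}\big[f(x)+(1-\epsilon)V(\Psi(z,x))\big].$$

We claim that it preserves the closed class of convex functions on $\mathcal Z$ that satisfy $V(z)\le V(z')+Ct$ whenever $t\ge0$ and $z\le z'+t$. Convexity is preserved because $V$ is non-decreasing and each coordinate of $\Psi$ is jointly convex. For the inequality, it suffices to take $t\le3b$. Given an action $x'$ at $z'$, use $x=x'+t$ at $z$ if $x'<x_*$, and $x=x'$ otherwise. This action is feasible, $\Psi(z,x)\le\Psi(z',x')$, and $f(x)\le f(x')+Ct$.

Let $V$ be the fixed point. The expression in brackets is strictly convex in $x$. It has a unique minimizer $w(z)\le x_0$ over $x\ge z(1)\vee\operatorname{ess\,inf}Y$. Iterating $V=\mathcal TV$ shows that $X_i=Y_i\vee w(z_i)$ is the almost surely unique minimizer of $\sum_i(1-\epsilon)^i\mathbb Ef(X_i)$.

*Step 2: monotonicity.* Let $z\le z'+t$. Let $S$ and $S'$ be the optimal trajectories from $z$ and $z'$, started at times $0$ and $t$ and driven by the same service times.

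Over any pair of indices, the increments of $S\wedge S'$ and $S\vee S'$ lie between those of $S$ and $S'$, and have the same sum. Hence $S\wedge S'$ is feasible from $z$, and $S\vee S'$ is feasible from $z'$. By convexity of $f$, their total cost is at most that of $S$ and $S'$. Uniqueness gives $S\le S'$. In particular, $Y_0\vee w(z)\le t+(Y_0\vee w(z'))$ almost surely. Since $w\ge\operatorname{ess\,inf}Y$, (7) follows.

*Step 3: the mean spacing.* Let $w\le x_0$ be any feasible threshold function satisfying (7). Run (6) from states $z\le z'+t$, both at time zero. Induction gives
$$S_i\le S_i'+t,\qquad S_i+z_i\le S_i'+z_i'+t ,$$
where the inductive step applies (7) with $S_i'+t-S_i$ in place of $t$. Since $a\le z_n\le a+3b$, the trajectory from $a$ satisfies
$$0\le\mathbb ES_{n+k}-\mathbb ES_n-\mathbb ES_k\le3b .$$
Thus $m(w)=\lim\mathbb ES_n/n$ exists, and $|m(w)-\mathbb ES_n/n|\le3b/n$. By (7) and dominated convergence, $\mathbb ES_n$ is continuous under pointwise convergence of such functions $w$ on $\mathcal Z_0$. Hence so is $m(w)$.

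*Step 4: choosing $\beta$.* Put $\lambda=\epsilon V(a)$. For fixed $\epsilon$, the fixed point $V$ depends continuously on $\beta$ in the supremum norm. Therefore $\lambda$, the unique minimizer $w(z)$, and $m(w)$ are continuous in $\beta$.

At $\beta=-1$ we have $\lambda\ge\mathbb EY>0$. At $\beta=\beta_\epsilon$ we have $w\equiv x_0$, so $m(w)\ge1/f_{\max}$, and $\lambda\le0$ by (12). Consequently some $\beta$ satisfies $\max\{\lambda,1/f_{\max}-m(w)\}=0$.

*Step 5: removing the discount.* Make this choice for each $\epsilon$. The functions $w$ and $W=V-V(a)$ are uniformly bounded and uniformly Lipschitz, and $\beta,\lambda$ are bounded. The set $\mathcal Z_0$ is separable in the supremum norm, being a countable union of continuous images of subsets of Euclidean spaces. So along some sequence $\epsilon\to0$ all four objects converge, the functions pointwise on $\mathcal Z_0$. The limits satisfy (7), (8) and the minimizing property, and $Q(z,\cdot)$ is convex.

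For any causal policy obeying (5), it follows that $\mathbb E[Q(z_i,X_i)\mid\mathcal F_i]\ge\lambda+W(z_i)$. Summing gives
$$\sum_{i<n}\mathbb E[\varphi(X_i)-\beta X_i]\ge n\lambda-\mathbb EW(z_n),$$
with equality for (6). Thus (6) is feasible and has value $\beta+\lambda/m$. If $\lambda=0$, every feasible policy has value at least $\beta$. If $\lambda<0$, then $m=1/f_{\max}$, and (4) gives the lower bound $\beta+\lambda/m$. ∎

### B. Reformulation of the Window Problem

Define
$$\xi_i=(Y_i\vee w_0)-\tau,\qquad U_i=X_i-(Y_i\vee w_0),\qquad h_n=S_n-n\tau=\sum_{i<n}(\xi_i+U_i).$$
The $\xi_i$ are i.i.d. with mean zero. Constraint (9) says that every *slack* $s_i=h_{i+N}-h_i$ is non-negative. It implies $h_n\ge-N\tau$.

Let
$$\psi(x)=\varphi(x)-\varphi(w_0)-\beta_0(x-w_0),\qquad r_i=\psi(X_i)-\psi(Y_i\vee w_0).$$
The function $\psi$ is convex, and $\psi(w_0+t)\sim\kappa t^2/2$ as $t\to0$. Since $U_i\ge0$ when $Y_i>w_0$, we have
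$$r_i\ge\psi(w_0+U_i)\ge c\min\{U_i^2,|U_i|\}\ge c\,(t|U_i|-t^2)\qquad(0\le t\le1).$$
Optimizing over $t$ shows that, for any finite index set $A$,
$$\sum_{i\in A}|U_i|\ge y\quad\Longrightarrow\quad\sum_{i\in A}r_i\ge c\min\{y^2/|A|,\ y\}. \tag{13}$$

The expression $\varphi(x)-\bar p_0x$ equals $\psi(x)+\alpha x$ up to a constant, and has mean zero at $x=Y\vee w_0$. Hence
$$\sum_{i<n}\mathbb E\varphi(X_i)-\bar p_0\,\mathbb ES_n=\mathcal R_n:=\mathbb E\Big[\alpha h_n+\sum_{i<n}r_i\Big].$$
Put $\rho(S)=\limsup_n\mathcal R_n/n$. Because $-N\tau\le\mathbb Eh_n\le\mathcal R_n/\alpha$, every policy obeying (9) satisfies
$$\frac{\rho(S)}{\tau+\rho(S)/\alpha}\le\bar p(S)-\bar p_0\le\frac{\rho(S)}\tau, \tag{14}$$
where the left side is read as $\alpha$ if $\rho(S)=\infty$. Let $\rho_N$ be the infimum of $\rho(S)$ under (9). If $\rho_N\to0$, then $\mathcal L_N\sim\rho_N/\tau$, so it suffices to estimate $\rho_N$.

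Telescoping gives $\sum_{i<n}s_i\le Nh_{n+N}+2N^2\tau$. Therefore the non-negative *local costs* $c_i=r_i+\alpha s_i/N$ satisfy
$$\limsup_{n\to\infty}\frac1n\sum_{i<n}\mathbb E c_i\le\rho(S). \tag{15}$$

We arrange the indices in *rows* of length $N$, with index $jN+t$ in row $j$ and column $t$. Then (9) says that the graph of $h$ on each row lies above its graph on the previous row.

Finally, put $x_N=N\sqrt{\delta_N}$. Equation (10) becomes
$$\mathbb E[Y(Y\wedge x_N)]=x_N\delta_N=x_N^3/N^2. \tag{16}$$
It follows that $x_N\to\infty$ and, by dominated convergence, that $\delta_N\to0$.

### C. The Lower Bound in Theorem 2

We show that each large fluctuation forces a high average cost in a box around it, and that these boxes cover a positive fraction of the indices. Let
$$T=\lceil x_N\rceil,\qquad u=T/N,\qquad L=Tu,\qquad \Phi(y)=|y|\,(|y|\wedge T).$$
Then $u^2\sim\delta_N$, and $\mathbb E\Phi(Y)\asymp Tu^2$ by (16). Note that $\Phi(y+y')\le4\Phi(y)+4\Phi(y')$.

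*Step 1: block sums.* Split $\xi_i=\xi_i'+\xi_i''$ into the centered versions of $(Y_i\vee w_0)\wedge T$ and $(Y_i-T)^+$. Then
$$\operatorname{Var}\xi_i'\le CTu^2,\qquad\mathbb E|\xi_i''|\le Cu^2. \tag{17}$$
Let $Z=|\xi_0+\dots+\xi_{T-1}|$. By (17), $\mathbb E\Phi(Z)\le CL^2$.

For the reverse bound, let $D=\xi_0-\xi_1$. We have $|D|\le Y_0\vee Y_1$, and $D=(Y_0-w_0)^+$ when $Y_1<w_0$. Since $\Pr[Y>w_0]>0$, this gives $\mathbb E\Phi(D)\asymp Tu^2$. Let $\chi$ be the characteristic function of $\xi_0$. For $0<t\le1/T$ and large $N$,
$$T(1-|\chi(t)|^2)=T\,\mathbb E[1-\cos tD]\le\mathbb E\Phi(D)/T\le1 .$$
Hence
$$\mathbb E[1-\cos tZ]\ge1-|\chi(t)|^T\ge\tfrac T4\,\mathbb E[1-\cos tD].$$
Now use $\Phi(y)\asymp T\int_0^{1/T}(1-\cos ty)\,t^{-2}dt$ to obtain $\mathbb E\Phi(Z)\ge cT\,\mathbb E\Phi(D)\ge cL^2$. Because $\Phi(y)\le y^2$, there is a constant $\gamma\in(0,1)$ with
$$\mathbb E[\Phi(Z);\,Z\ge\gamma L]\asymp L^2. \tag{18}$$

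*Step 2: boxes.* Let $m_0$ be the largest integer with $2^{m_0}T\le N$. We use only the first $2^{m_0}T>N/2$ columns, and cut each row there into *blocks* of length $T$. Put $y_m=\gamma2^mL$. A block has *class* $m\ge0$ if the absolute value of its $\xi$-sum lies in $[y_m,y_{m+1})$.

Fix an integer $K$, to be chosen. Tile these columns by *level-$m$ boxes* with $4n_m$ rows and $t_m$ columns, where
$$n_m=K2^m,\qquad t_m=2^{m\wedge m_0}T .$$
Any two boxes are nested or disjoint.

In a box, form the partial sums of $\xi$ along each row, starting from the left edge. Let $A^+(t)$ and $A^-(t)$ be their averages over the last $n_m$ and the first $n_m$ rows. By (17) and Doob's inequality,
$$\mathbb E\max_t|A^\pm(t)|\le C\sqrt{t_mTu^2/n_m}+Ct_mu^2\le C2^mL\,(K^{-1/2}+u).$$
Choose $K$ so that, for all large $N$ and all $m$, the event
$$\max|A^+|+\max|A^-|\le y_m/4 \tag{19}$$
has probability at least $1/2$. Call a level-$m$ box *marked* if (19) holds and its middle $2n_m$ rows contain a block of class $m$.

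*Step 3: a marked box is expensive.* Let $\mathcal B$ be a marked box, and let $\mathcal A$ be such a block. Let $H^\pm(t)$ be the averages of $h$ over the last and the first $n_m$ rows. By (9), the row containing $\mathcal A$ lies between $H^-$ and $H^+$. Its oscillation across the box is therefore at most
$$\operatorname{osc}H^++\operatorname{osc}H^-+\text{(column average of }H^+-H^-).$$
The last term is at most $t_m^{-1}\sum_{\mathcal B}s_i$. Using (19) for the first two terms, we obtain
$$\frac{y_m}2\le\sum_{\mathcal A}|U_i|+\frac1{n_m}\sum_{\mathcal B}|U_i|+\frac1{t_m}\sum_{\mathcal B}s_i .$$
One of the three terms is at least $y_m/6$. Recall that $|\mathcal B|=4K2^mt_m$ and $2^{m_0}\asymp1/u$.

* If it is the first, (13) gives $\sum_{\mathcal A}r_i\ge c\,\Phi(y_m)/T\ge cu^2|\mathcal B|$.
* If it is the second, then $\sum_{\mathcal B}|U_i|\ge cu|\mathcal B|$, because $y_m\ge\gamma ut_m$. So (13) gives $\sum_{\mathcal B}r_i\ge cu^2|\mathcal B|$.
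* If it is the third, then $\sum_{\mathcal B}s_i/N\ge cu^2|\mathcal B|$, because $L/N=u^2$.

In every case $\sum_{\mathcal B}c_i\ge cu^2|\mathcal B|$.

*Step 4: coverage.* Let $\lambda_m$ be the expected number of class-$m$ blocks in the middle rows of a level-$m$ box. Those rows contain $2K\,2^m2^{m\wedge m_0}\asymp\Phi(y_m)/L^2$ blocks. By (18), there is a finite $m_1$, depending on $N$, such that $\Lambda=\sum_{m\le m_1}\lambda_m$ lies in $[c,C]$.

Fix an index in the columns used, and consider the boxes of levels $0,\dots,m_1$ that contain it. The two marking conditions involve different rows, so they are independent. The level-$m$ box is thus marked with probability between $(1-e^{-\lambda_m})/2\ge c\lambda_m$ and $\lambda_m$. Boxes of levels $m\ne m'$ are both marked with probability at most $\lambda_m\lambda_{m'}$, since this needs two distinct blocks. By the second moment inequality, at least one box is marked with probability at least $c\Lambda^2/(\Lambda+\Lambda^2)\ge c$.

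The maximal marked boxes of level at most $m_1$ are disjoint. Summing Step 3 over them and applying (15) gives $\rho_N\ge cu^2\ge c\delta_N$. ∎

### D. The Upper Bound in Theorem 2

We first study an auxiliary control problem. At step $i$, a controller chooses an $\mathcal F_i$-measurable *drift* $\mu_i$, observes a *noise* $\zeta_i$, and then chooses an *impulse* $k_i$. Its *path* is $e_n=\sum_{i<n}(\zeta_i+\mu_i+k_i)$. The noise may depend on the drift, but must satisfy
$$\mathbb E[\zeta_i\mid\mathcal F_i]=0,\qquad\mathbb E[\zeta_i^2\mid\mathcal F_i]\le V,\qquad\zeta_i\ge-b_0. \tag{20}$$
For $\eta\in(0,1]$, call a control *$\eta$-admissible* if $|\mu_i|\le\eta$ and $k_i\le(1-\zeta_i)^+$. Write
$$\langle x\rangle=\limsup_n\frac1n\sum_{i<n}\mathbb Ex_i,\qquad\operatorname{gr}(e)=\limsup_n\frac{\mathbb Ee_n}n .$$

**Lemma 1.** *Let $0<\ell\le\ell'$ and $y_0=17(1+V)/\eta+2b_0+2$. The following hold for every $n$, with an absolute constant $C$.*

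*(a) Some $\eta$-admissible control keeps the path in $[-\ell,\ell']$ and satisfies*
$$\mathbb E\sum_{i<n}\mu_i^2\le\frac{CnV^2}{\ell^2},\qquad\mathbb E\sum_{i<n}k_i^+\le\frac{Cn(b_0+1)y_0^3}{\ell^3},\qquad\mathbb E\sum_{i<n}k_i^-\le\frac{nV}{\ell'},$$
*as well as $\max_{j\le n}e_j\le1+2\max_{j\le n}|\sum_{i<j}\zeta_i|$.*

*(b) If also $\zeta_i\le b_0$, some $\eta$-admissible control keeps the path in $[-\ell,\ell]$ and satisfies the first two bounds, with $|k_i|$ in place of $k_i^+$.*

*Proof.* See Appendix A. ∎

The next lemma is the main construction. Large excursions are stored in layers. An excursion that finds one layer occupied is passed to the next, which has half the slack and twice the slope. This change of scale keeps the expected occupied fraction small in every layer, so only the variance enters the bound.

**Lemma 2.** *Fix $\eta$, $b_0$ and $V_0>0$. If $V\ge V_0$ and $V/N$ is small enough, there is an $\eta$-admissible control with $e_{i+N}\ge e_i$ for all $i$ and*
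$$\operatorname{gr}(e)+\langle\mu^2\rangle+\langle k^-\rangle\le C(V/N)^{2/3},\qquad\langle k^+\rangle\le C'V/N .$$
*Here $C$ is absolute, and $C'$ depends only on $\eta,b_0,V_0$.*

*Proof. Scales.* Let $T$ be the least power of $4$ with $T^3\ge2^{12}N^2V$. Put $u=T/N$ and $L=Tu$. Then $u\asymp(V/N)^{1/3}$ and $V\le2^{-12}uL$. Let $n_*$ be the largest integer with $4^{n_*}\le1/u$. Layer $n\in\{0,\dots,n_*\}$ has parameters
$$T_n=4^{-n}T,\qquad L_n=2^{-n}L,\qquad u_n=L_n/T_n=2^nu\le\sqrt u .$$
In every layer, $VT_n/L_n^2\le2^{-12}$. For small $V/N$ we have $u\le1/2$ and $T_n\ge L_n\ge V_0/\sqrt u\ge2$. In particular, each $T_n$ is an integer.

*Construction.* The steps are divided into consecutive blocks. Each block belongs to one layer and produces two functions of the index, a *ramp* and a *bump*.

When a block starts at index $j$, assign it to the lowest layer $n$ whose earlier bumps all vanish on $\mathcal J=[j,j+T_n]$. The block lasts $T_n$ steps. During it, run Lemma 1(a) from zero, with drift bound $\eta/2$, $\ell=L_n$ and $\ell'=T/2$. In the last layer use $\ell'=L_n$ instead. Let $f$ be the resulting path on $\mathcal J$, and let $Z=\max f$.

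* The ramp equals $f\wedge L_n$ on $\mathcal J$, returns linearly to zero over the next $T_n$ steps, and vanishes elsewhere.
* The bump vanishes before $j$ and equals $(f-L_n)^+$ on $\mathcal J$. At $i>j+T_n$ it is the maximum of $0$, of $f(j+T_n)-L_n-u_n(i-j-T_n)$, and of the functions $P_l(i)$ with $l\ge1$, where
$$P_l(i)=Z-(l+1)L_n-u_n\operatorname{dist}(i,\mathcal J+lN).$$

Bumps in the last layer are zero, so a layer is always available.

Since $Z\le T/2\le u_n(N-T_n)$, every $P_l$ with $l\ge1$ is non-positive at $j+T_n$. So the bump is $u_n$-Lipschitz from that index on. Moreover, the bump is everywhere at most $\max_{l\ge0}P_l^+$, and $P_{l+1}(i+N)=P_l(i)-L_n$. Hence a bump falls by at most $L_n$ between any $i$ and $i+N$.

Define
$$e_i=\frac{10L}N\,i+\sum(\text{all ramps at }i)+\sum_{n}\max(\text{layer-}n\text{ bumps at }i), \tag{21}$$
with an empty maximum equal to zero. In layer $n$, at most two ramps are non-zero at any index, and each is bounded by $L_n$ in absolute value. Therefore
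$$e_{i+N}-e_i\ge10L-\sum_n(4L_n+L_n)\ge0 .$$

During a block, the earlier bumps of its layer vanish, so its own ramp and bump contribute exactly $f$ to (21). All other terms are known when the block starts. Their increments form a predictable drift $\tilde\mu_i$, which we add to the drift from Lemma 1. We have $|\tilde\mu_i|\le10u^2+2\sum_nu_n\le\eta/2$ for small $u$. Thus (21) is the path of an $\eta$-admissible control.

*Use of the layers.* A bump is non-zero only if $Z>L_n$. In that case at most $Z/L_n$ of the functions $P_l$, $l\ge0$, are positive anywhere. For each of them, at most $4T_nZ/L_n$ indices lie within distance $T_n$ of the set where it is positive. By Lemma 1(a), $L_n\ge2$ and Doob's inequality,
$$\mathbb E[Z^2;\,Z>L_n\mid\mathcal F_j]\le64VT_n .$$
So the $T_n$-neighborhood of the bump's support has conditional expected size at most
$$256\,T_n\cdot VT_n/L_n^2\le T_n/16 .$$

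Consider the blocks that start before index $m$, and let $t_n$ be the expected total length of those in layer $n$. By the assignment rule, every block of layer $n+1$ lies in the $T_n$-neighborhood of the support of an earlier layer-$n$ bump. Blocks are disjoint, so $t_{n+1}\le t_n/16$. Hence
$$t_n\le16^{-n}(m+T). \tag{22}$$

*Costs.* Ramps and bumps are bounded, so $\operatorname{gr}(e)=10u^2$. Layer $n$ contributes at most $2u_n$ to $|\tilde\mu_i|$, and does so on at most $2t_n$ of the first $m$ steps in expectation. By (22) and Minkowski's inequality, $\langle\tilde\mu^2\rangle\le Cu^2$.

For the controls from Lemma 1, weight the bounds for layer $n$ by $16^{-n}$.

* The squared drift per step is at most $C4^nu^2$, which sums to $Cu^2$.
* The positive impulse per step is at most $C'8^n(V/L)^3\le C'8^nu^3$, which sums to $C'u^3$.
* The negative impulse per step is at most $2V/T\le u^2$ for $n<n_*$. The last layer adds at most $16^{-n_*}V/L_{n_*}\le8^{-n_*}u\le Cu^2$.

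This proves the lemma. ∎

*From controls to sampling policies.* Fix $\eta_0\in(0,1)$ with $q_0=\Pr[Y\le w_0-\eta_0]>0$, and let $I_i=\mathbf 1\{Y_i\le w_0-\eta_0\}$. Suppose that $|\mu_i|\le\eta_0q_0$ and $k_i\le C_0\mathbf 1\{Y_i\le C_0\}$ for some constant $C_0$. Use the spacings
$$X_i=Y_i\vee\big((Y_i\vee w_0)+\mu_iI_i/q_0+k_i\big),$$
and put $\hat h_n=\sum_{i<n}(\xi_i+\mu_iI_i/q_0+k_i)$. The increments of $h$ dominate those of $\hat h$. Hence the policy obeys (9) whenever $\hat h_{i+N}\ge\hat h_i$ for all $i$. We claim that
$$\rho(S)\le\alpha\operatorname{gr}(\hat h)+\frac{\kappa_0}{2q_0}\langle\mu^2\rangle+\beta_0\langle k^-\rangle+C_1\langle k^+\rangle, \tag{23}$$
where $\kappa_0=\sup_{0<|t|\le\eta_0}2\psi(w_0+t)/t^2$ and $C_1=g(w_0+2C_0+1)$.

If $k_i=0$, the maximum with $Y_i$ is inactive and $r_i=I_i\psi(w_0+\mu_i/q_0)$, which gives the quadratic term. Each unit of negative impulse either shortens $X_i$ or adds one unit to $h-\hat h$. The first costs at most $\beta_0$, since $\psi'\ge-\beta_0$, and the second costs $\alpha\le\beta_0$. Each unit of positive impulse costs at most $C_1$. This proves (23).

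*Completion of the proof.* Write $x=x_N$ and $m_x=\mathbb E(Y-x)^+\le\delta_N$. Let $(\mu',k')$ be the control of Lemma 2, with $\eta=\eta_0q_0/2$, for the noise
$$\zeta_i=\xi_i-(Y_i-x)^++m_x+\mu_i(I_i/q_0-1),$$
where
$$\mu_i=\mu_i'+m_x,\qquad k_i=k_i'-(Y_i-x)^+ .$$
The path of this control is exactly $\hat h$. By (16), condition (20) holds with a constant $b_0$ and with $V=Cx\delta_N=CN\delta_N^{3/2}$, which is bounded away from zero. A positive impulse is bounded and requires $\zeta_i<1$, which for large $N$ forces $Y_i\le\tau+2$. So (23) applies and gives $\rho_N\le C\delta_N$. Together with Section V-C and (14), this proves Theorem 2. ∎

### E. Proof of Theorem 3

By (16), $N\delta_N^{3/2}\to\mathbb EY^2$, so Theorem 2 settles the case $\sigma=\infty$. Assume $\sigma<\infty$, and put $\Gamma=\kappa\sigma^2/q$ and
$$\rho^*=\min_{d>0}\Big[\alpha\sigma d+\frac{\Gamma\pi^2}{6d^2}\Big]=\frac12\big(9\pi^2\alpha^2\sigma^2\Gamma\big)^{1/3}.$$
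By (14), we must show that $N^{2/3}\rho_N\to\rho^*$.

**Lemma 3.** $\liminf_N N^{2/3}\rho_N\ge\rho^*$.

*Proof.* See Appendix B. ∎

**Lemma 4.** *Let the noise be i.i.d. and bounded, with mean zero and variance $\sigma_1^2>0$. For all $d,\epsilon>0$, $\eta\in(0,1]$ and large $N$, there is an $\eta$-admissible control with $e_{i+N}\ge e_i$ for all $i$ and*
$$N^{2/3}\operatorname{gr}(e)\le\sigma_1d+\epsilon,\qquad N^{2/3}\langle\mu^2\rangle\le\frac{\pi^2\sigma_1^2}{3d^2}+\epsilon,\qquad\langle|k|\rangle=o(N^{-2/3}).$$

*Proof.* See Appendix C. ∎

Fix $J>\tau+1$ and $\eta\le\eta_0q_0/2$. Let $\zeta_i^{(1)}$ be the centered version of $(Y_i\vee w_0)\wedge J$, with variance $\sigma_1^2$, and control it by Lemma 4. At the same time, use Lemma 2 to control
$$\zeta_i^{(2)}=\xi_i-\zeta_i^{(1)}+\mu_i(I_i/q_0-1).$$
Here $\mu_i$ is the sum of the two drifts, and $k_i$ will be the sum of the two impulses. The second noise satisfies (20) with
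$$V=2\,\mathbb E[((Y-J)^+)^2]+8\eta^2/q_0^2 .$$
The two paths add up to $\hat h$, so the resulting policy obeys (9). Positive impulses are bounded and occur only when $Y_i$ is below a constant, and their average is $o(N^{-2/3})$. By (23) and Minkowski's inequality,
$$\limsup_NN^{2/3}\rho_N\le\alpha(\sigma_1d+\epsilon)+\frac{\kappa_0}{2q_0}\Big(\sqrt{\tfrac{\pi^2\sigma_1^2}{3d^2}+\epsilon}+CV^{1/3}\Big)^2+CV^{2/3},$$
where $C$ does not depend on $J$ or $\eta$.

Let $\epsilon,\eta\to0$ and $J\to\infty$, so that $V\to0$ and $\sigma_1\to\sigma$. Then let $\eta_0\to0$, so that $\kappa_0/q_0\to\kappa/q$. Minimizing over $d$ gives the upper bound $\rho^*$. ∎

### F. Proof of Corollary 1

In the three cases of (a), $\mathbb E[Y(Y\wedge x)]$ has order $x^{2-\nu}$, $\log x$ and $1$, respectively. Substituting into (16) proves (a).

For (b), we may relax the bucket to $\theta=\tau+b/N$. The sequence $S_i-i\theta$ stays within $b$ of its running maximum. That maximum therefore grows by at least $(Y_i-\theta-b)^+$ at step $i$. Consequently
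$$\rho(S)\ge\alpha\big[b/N+\mathbb E(Y-\tau-2b)^+\big].$$
The first term in brackets is at least $N^{1/\nu-1}$ if $b\ge N^{1/\nu}$. Otherwise the second is at least $cN^{1/\nu-1}$. Now apply (14). ∎

## VI. Numerical Results

The values below are evaluations of the formulas, not simulations.

Let $p(t)=t$, let $Y$ be exponential with mean one, and let $w_0=2$. Then $\kappa=1$ and
$$\tau\approx2.135,\quad\bar p_0\approx2.127,\quad\alpha\approx0.873,\quad q\approx0.865,\quad\sigma^2\approx0.252 .$$
By Theorem 3, $N^{2/3}\mathcal L_N$ converges to approximately $0.400$.

Next let $p(t)=1-e^{-t}$, the normalized estimation error of a Gauss–Markov source, and let $Y$ be Pareto with index $\nu>1$. Condition (2) holds because $p$ is bounded, and $g'>0$ everywhere. Also,
$$\alpha=\mathbb E[e^{-Y}]\Big(\frac{\mathbb E[1-e^{-(Y\vee w_0)}]}\tau-e^{-w_0}\Big),$$
which is positive for large $\tau$. For such $\tau$, Corollary 1 gives the following orders.

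| Tail index $\nu$ | Optimal loss | Lower bound with a token bucket |
|---|---|---|
| $3/2$ | $N^{-2/5}$ | $N^{-1/3}$ |
| $2$ | $(\log N/N)^{2/3}$ | $N^{-1/2}$ |
| $5/2$ | $N^{-2/3}$ | $N^{-3/5}$ |

## VII. Conclusion

The continuous-time threshold theorem of Sun and Cyr extends to every traffic envelope of bounded burstiness, once the threshold is allowed to depend on the state of the limiter. Under Assumption 1, one scalar equation gives the order of the loss from a sliding window for every service-time tail allowed by (2). Finite variance is exactly the condition for order $N^{-2/3}$. We have not determined the leading constant for infinite variance, and we have not treated discrete time.

## Appendix A: Proof of Lemma 1

Put $\ell_1=\ell+y_0$. Let $y(e)=\ell_1-e^-$ in case (a), and $y(e)=\ell_1-|e|$ in case (b). When $y<\ell_1$, use a drift of size $17V/y$ directed toward zero. Otherwise use no drift. Let the impulse project $e+\zeta+\mu$ onto the required interval. Since $y\ge y_0$, this control is $\eta$-admissible, and $\mathbb E[(\zeta_i+\mu_i)^2\mid\mathcal F_i]\le2V$.

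Consider $F(e)=1/y(e)+y(e)/\ell_1^2$. It is continuously differentiable, is minimal at zero, and is not increased by the projection. Also $F''\le2/y^3$ away from zero. Between $e$ and $e+\zeta+\mu$, the value of $y$ falls by at most $b_0+1\le y(e)/2$. Writing $y=y(e_i)$, Taylor's formula gives
$$\mathbb E[F(e_{i+1})-F(e_i)\mid\mathcal F_i]\le-\frac{17V}y\Big(\frac1{y^2}-\frac1{\ell_1^2}\Big)+\frac{16V}{y^3}\le-\frac V{2y^3}+\frac{102V}{\ell^3}.$$
For the last inequality, treat $y\le\ell_1/6$ and $y>\ell_1/6$ separately. Summing yields
$$\mathbb E\sum_{i<n}y(e_i)^{-3}\le204\,n/\ell^3 .$$

The bound on the drift follows from $y^{-2}\le\ell^{-2}+\ell y^{-3}$. A projection at $-\ell$, or at either end in case (b), has size at most $b_0+1$ and requires $y(e_i)\le2y_0$. This gives the second bound.

In case (a), we have $e_i\mu_i\le0$ and $e_{i+1}^2\le(e_i+\zeta_i+\mu_i)^2-2\ell'k_i^-$. Taking expectations and summing gives the third bound.

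Finally, suppose $e_j>0$ in case (a). Let $j'<j$ be the last index with $e_{j'}<0$, or $j'=0$ if there is none. From $j'$ to $j$ no impulse is positive, and only the first drift can be non-zero. Hence $e_j\le1+\sum_{j'\le i<j}\zeta_i$, which proves the last claim. ∎

## Appendix B: Proof of Lemma 3

Here and in Appendix C we use two known facts. The symbol $B$ denotes standard Brownian motion, $\|\cdot\|$ is the supremum norm, and $M=\lceil N^{2/3}\rceil$.

**Fact 1** ([19]; [20, Theorem 9]). For a Brownian motion on any filtered probability space and any bounded measurable functional $G$,
$$-\log\mathbb Ee^{-G(B)}=\inf_F\ \mathbb E\Big[\tfrac12\int\dot F^2\,dt+G(B+F)\Big].$$
The infimum is over adapted, absolutely continuous $F$ with $F(0)=0$. By truncation, the inequality "$\le$" holds for all measurable $G\ge0$.

**Fact 2** (see [21]). Let $P_x(\Theta)$ be the probability that a $K$-dimensional Brownian motion started at $x$ stays in $\{0<x_1<\dots<x_K<H\}$ until time $\Theta$. Put $\lambda_K(H)=\frac{\pi^2}{2H^2}\sum_{l=1}^Kl^2$. Then, for $x$ in this simplex,
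$$P_x(\Theta)\ge c_xe^{-\Theta\lambda_K(H)},\qquad\int P_x(\Theta)\,dx\le\frac{H^K}{K!}e^{-\Theta\lambda_K(H)},$$
where $c_x>0$ does not depend on $\Theta$. Both bounds hold because $\det[\sin(\pi lx_j/H)]$ is a Dirichlet eigenfunction with no interior zero, so that $\lambda_K(H)$ is the principal eigenvalue.

*Step 1: a variational bound.* Fix an integer $t_0$ and a continuous functional $G\ge0$ of paths on $[0,t_0]$. For each $M$, take any causal policy and any deterministic set $\mathcal C$ of $t_0M$ indices, listed in increasing order. Let $\omega^M$ interpolate the partial sums of $(\xi_i+U_i)/(\sigma\sqrt M)$ over $\mathcal C$, with time step $1/M$. We claim that
$$\liminf_M\ \mathbb E\Big[\sum_{\mathcal C}r_i+\Gamma G(\omega^M)\Big]\ge-\Gamma\log\mathbb Ee^{-G(B)}. \tag{24}$$

Pass to a subsequence that attains the lower limit. We may assume that $\mathbb E\sum_{\mathcal C}r_i$ is bounded along it. For small $\eta>0$, set
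$$U_i'=U_i\mathbf 1\{|U_i|\le\eta,\ Y_i\le w_0+\eta\},\qquad\mu_i=\mathbb E[U_i'\mid\mathcal F_i].$$
If $Y_i>w_0+\eta$, then $U_i\ge0$ and $r_i\ge(g(w_0+\eta)-\beta_0)U_i$. Together with Section V-B, this gives
$$r_i\ge c_\eta|U_i-U_i'|,\qquad r_i\ge\kappa_\eta U_i'^2/2,$$
where $c_\eta>0$, and $\kappa_\eta\uparrow\kappa$ as $\eta\downarrow0$. After division by $\sqrt M$, the partial sums of $U_i-U_i'$ and of the martingale differences $U_i'-\mu_i$ therefore tend to zero uniformly, in probability. Hence $\omega^M=B^M+F^M+o(1)$, where $B^M$ and $F^M$ are the rescaled sums of $\xi_i$ and $\mu_i$.

By Cauchy–Schwarz, $\mu_i^2\le\Pr[Y\le w_0+\eta]\;\mathbb E[U_i'^2\mid\mathcal F_i]$. So
$$\mathbb E\sum_{\mathcal C}r_i\ge\frac{\Gamma_\eta}2\,\mathbb E\int(\dot F^M)^2dt,\qquad\Gamma_\eta=\frac{\kappa_\eta\sigma^2}{\Pr[Y\le w_0+\eta]}\le\Gamma .$$
This bound and Donsker's theorem make $(B^M,F^M)$ tight. At grid times, the future increments of $B^M$ are independent of the past of the pair. In any weak limit $(B,F)$, the process $B$ is thus a Brownian motion for the filtration generated by $(B,F)$.

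By lower semicontinuity and Fact 1, the left side of (24) is at least $-\Gamma_\eta\log\mathbb Ee^{-G(B)}$. Since $\Pr[Y=w_0]=0$, we have $\Gamma_\eta\to\Gamma$, and (24) follows.

*Step 2: stacking Brownian paths.* Fix integers $K$ and $\Theta$. For paths $\omega_1,\dots,\omega_K$ on $[0,\Theta]$ that start at zero, define
$$\operatorname{wd}=\max(-\omega_1)+\sum_{l<K}\max(\omega_l-\omega_{l+1})+\max\omega_K .$$
This is the least $H$ for which some shifts $x_l$ give $0\le x_1+\omega_1\le\dots\le x_K+\omega_K\le H$.

Put $\gamma=\Theta^{-1/2}$. Adding any $0<y_1<\dots<y_K<\gamma K$ to such shifts places the paths strictly inside the simplex of height $H+\gamma K$. These vectors $y$ have volume $(\gamma K)^K/K!$. For independent Brownian paths, Fubini's theorem and Fact 2 give
$$\Pr[\operatorname{wd}\le H]\le\Big(1+\frac H{\gamma K}\Big)^Ke^{-\Theta\lambda_K(H+\gamma K)}\le\exp\Big(\frac H\gamma-\frac{\Theta\pi^2K^3}{6(H+\gamma K)^2}\Big).$$
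Let $A=\alpha\sigma/\Gamma$ and $\Xi(A)=\min_d[Ad+\pi^2/(6d^2)]$, so that $\rho^*=\Gamma\,\Xi(A)$. Take $\Theta$ so large that $A'=A-\gamma-\gamma^2>0$. Using $d=H/K+\gamma$ in the definition of $\Xi(A')$, we get
$$\mathbb Ee^{-A\Theta\operatorname{wd}}=A\Theta\int_0^\infty e^{-A\Theta H}\Pr[\operatorname{wd}\le H]\,dH\le A\Theta\,e^{-K\Theta[\Xi(A')-A\gamma]} .$$

Cut a path on $[0,(K+2)\Theta]$ into pieces $\omega_0,\dots,\omega_{K+1}$ of duration $\Theta$, each shifted to start at zero. Define
$$G=A\Theta\big(\operatorname{wd}(\omega_1,\dots,\omega_K)-\|\omega_0\|-\|\omega_{K+1}\|\big)^+ .$$
By independence of the pieces,
$$-\log\mathbb Ee^{-G(B)}\ge K\Theta[\Xi(A')-A\gamma]-C_\Theta, \tag{25}$$
where $C_\Theta$ does not depend on $K$.

*Step 3: application to the window.* For $i\ge0$, let
$$\mathcal C_i=\bigcup_{l=0}^{K+1}[\,i+lN,\ i+lN+\Theta M).$$
By (9), the $K$ inner pieces of $h$ on this set are ordered and lie between the two outer pieces. Since $1/\sqrt M\le M/N$,
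$$\Gamma G(\omega^M)\le\frac{\alpha\Theta}{\sqrt M}\,(h_{i+(K+1)N}-h_i)\le\Theta M\sum_{l=0}^K\frac{\alpha s_{i+lN}}N .$$
The bound (24) holds for arbitrary sequences of policies and index sets, so it holds uniformly over both. Sum it over $i<n$. Each $r_j$ and each $\alpha s_j/N$ receives total weight at most $(K+2)\Theta M$. By (15) and (25),
$$\liminf_NM\rho_N\ge\Gamma\,\frac{K\Theta[\Xi(A')-A\gamma]-C_\Theta}{(K+2)\Theta}.$$
Let $K\to\infty$ and then $\Theta\to\infty$. ∎

## Appendix C: Proof of Lemma 4

Measure time in units of $M$ steps and height in units of $\sigma_1\sqrt M$. By Lemma 1(b), the path can *follow* a given curve of slope at most $R$ for time $t$, with error at most $\varepsilon$ at every step. To do so, add the increments of the curve to the drift. For large $M$ this control is $\eta$-admissible, and
$$\mathbb E\sum\mu_i^2\le C\sigma_1^2\,t\,(R^2+\varepsilon^{-2}),\qquad\mathbb E\sum|k_i|=O(M^{-1/2}). \tag{26}$$

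*Step 1: steering toward a set.* Let $O$ be a set of paths on $[0,t_0]$ with Wiener measure $e^{-I}>0$, and let $\varepsilon>0$. We claim that, for large $M$, some $\eta$-admissible control brings the path within distance $6\varepsilon$ of $O$ with certainty, while
$$\mathbb E\sum\mu_i^2\le2\sigma_1^2(I+3),\qquad\mathbb E\sum|k_i|=o(1). \tag{27}$$

By separability, there are finitely many piecewise linear paths $f_j$, each within $\varepsilon$ of $O$, whose open $\varepsilon$-balls have a union $O'$ of measure at least $e^{-I-1}$. Apply Fact 1, in the Brownian filtration, to
$$G=\Lambda\min\{1,\operatorname{dist}(\cdot,O')/\varepsilon\}.$$
This gives an $F$ with $\mathbb E[\frac12\int\dot F^2+G(B+F)]<I+2$. Since $G$ is Lipschitz, $L^2$ approximation lets us take $\dot F$ piecewise constant in time, with values that are bounded continuous functions of the earlier path of $B$.

Use the drift $\mu_i=\sigma_1M^{-1/2}\dot F(i/M)$, evaluated on the rescaled noise path. By Donsker's theorem, for large $M$ we have $\mathbb E\sum\mu_i^2\le2\sigma_1^2(I+2)$. Also, the controlled path is at distance at least $\varepsilon$ from $O'$ with probability at most $(I+2)/\Lambda$.

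Interrupt this control at the first step at which no $f_j$ has stayed within $2\varepsilon$ of the path so far. Steps have size $O(M^{-1/2})$, so some $f_j$ has stayed within $3\varepsilon$. From then on, follow the increments of that $f_j$ with error $\varepsilon$. The resulting path is within $5\varepsilon$ of some $f_j$, and hence within $6\varepsilon$ of $O$.

An interruption has probability at most $(I+2)/\Lambda$. By (26), its conditional cost is bounded independently of $\Lambda$. Taking $\Lambda$ large proves (27).

*Step 2: arranging the rows.* Fix $\gamma\in(0,d)$ and integers $K,\Theta$, and put $\varepsilon=\gamma/8$. Cut a path on $[0,K\Theta]$ into $K$ pieces $\omega_l$, each shifted to start at zero. Let $O$ be the set of paths for which the points
$$(l-\tfrac12)(d-\gamma)+\omega_l(t),\qquad l=1,\dots,K,$$
stay in the simplex of height $K(d-\gamma)$. By Fact 2, $I\le\Theta\lambda_K(K(d-\gamma))+C$, where $C$ does not depend on $\Theta$.

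Give row $j$ the *home height* $jd$. Divide every row in the same way into pairs of segments, a *free* segment of duration $\Theta$ followed by a *return* segment of duration $1$. End the row with a *final* segment of duration between $1$ and $\Theta+2$. Group the rows into consecutive batches of $K$.

* The $K$ free segments in the same position within a batch are driven by one copy of the control from Step 1, with accuracy $\varepsilon$. They occur one after another in time, so this is causal.
* In a return segment, follow the straight line from the current height to the home height, with error $\varepsilon$.
* In the final segment, follow the straight line to the next row's home height, with error $\varepsilon$.

For paths in $O$ started at the home heights, consecutive rows are more than $\gamma$ apart. This also holds across batches, because $\omega_K<(d-\gamma)/2$ and $\omega_1>-(d-\gamma)/2$. Each actual free segment starts within $\varepsilon$ of home, so it is within $3\varepsilon$ of such an ideal path. The gap between consecutive rows is therefore at least $\gamma-6\varepsilon$ on free segments. By linear interpolation, it is at least $\gamma-8\varepsilon=0$ on return segments and at least $d-4\varepsilon$ on final segments. Hence $e_{i+N}\ge e_i$ for all $i$.

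*Step 3: costs.* The growth is $\operatorname{gr}(e)=d\sigma_1\sqrt M/N\sim\sigma_1dN^{-2/3}$. By (26) and (27), $\langle|k|\rangle=o(1/M)$. A return segment has slope at most $Kd+3\varepsilon$, so its cost is bounded independently of $\Theta$. The final segments cost $O(1/N)=o(1/M)$ per step. Therefore
$$\limsup_NM\langle\mu^2\rangle\le\frac{2\sigma_1^2\,\lambda_K(K(d-\gamma))}K+\frac C\Theta,$$
where $C$ does not depend on $\Theta$. As $K\to\infty$, the first term tends to $\pi^2\sigma_1^2/(3(d-\gamma)^2)$. Choose $\gamma$ small, then $K$ large, then $\Theta$ large. ∎
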